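# Best Possible Value Learning from Action-Free Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning optimal values from trajectories without action labels is a basic problem in reinforcement learning from observation. In stochastic environments, existing action-free backups confuse luck with skill, and it is not known how much data a correct method needs. We determine the minimax error when the episodes are grouped by demonstrator. We start from the best possible operator of Jiang and Lu, which maximizes over the transition kernels induced by hidden policies. We then derive a *pooled operator*, which approximates this maximum even when no single demonstrator's kernel can be estimated. The resulting algorithm matches a new lower bound up to an absolute constant. The match holds in the horizon, the number of states, both coverage parameters, the number of demonstrators, and the number of episodes each contributes.

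## 1 Introduction

Much recorded behavior, such as video, shows states and outcomes but no actions. The optimal value function is a natural target for such data, because an agent that knows it needs only one step of lookahead.

However, an observer cannot tell whether a good transition came from a good action or from chance. Action-free backups that favor good next states (Edwards et al., 2020; Ghosh et al., 2023; Park et al., 2023) can therefore overestimate unless the dynamics are deterministic. Park et al. leave the stochastic case open. We formalize it as a minimax question: *how accurately can the optimal value be learned from $M$ demonstrators who contribute $n$ action-free episodes each?*

Our approach comes from decentralized multi-agent learning. Jiang and Lu (2023) let an agent that cannot see its teammates' actions compute an expected backup under each kernel they induce, and keep the largest. An observer is such an agent with no action of its own. Their procedure needs an accurate expectation from each fixed policy, so applying it directly requires many episodes per demonstrator. We keep the monotone maximum but replace these estimates by a pooled test. The test certifies that *some* demonstrator beats a proposed value without finding out which.

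Consider horizon $H$, $S$ states per step, and total reward in $[0,1]$. Suppose that at each state a fraction $p$ of the demonstrators agree with a fixed optimal policy and arrive there at least $1/C$ times as often as it does. No demonstrator needs to be good overall. For $p$ below an absolute constant and $M$ above a polynomial threshold, we prove that the minimax error is

$$
\Theta\left(\min\left\{1,\ \ln^2\frac1p\left(\sqrt{\frac{D}{nL^3}}+\frac{D}{nL}\right)\right\}\right),
\qquad D=HSC,\quad L=\min\{n,\ln M\}. \tag{1}
$$

The rate has three consequences.

- With one episode per demonstrator, no amount of data suffices.
- For large $n$, a crowd multiplies the effective number of episodes per demonstrator by $\ln^3M$, up to factors depending on $p$.
- With unlimited demonstrators, $\Theta(\sqrt{D/\varepsilon}\,\ln(1/p))$ episodes each are necessary and sufficient for small error $\varepsilon$. A single action-labeled behavior policy needs order $D/\varepsilon^2$ episodes.

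## 2 Method

### 2.1 Preliminaries

The states lie in $H$ disjoint layers of size at most $S$, followed by a terminal state at which all value functions vanish. Episodes start at $s_1$. An action $a$ at state $s$ yields a reward and a next state $(r,s')\sim P(\cdot\mid s,a)$. Rewards are nonnegative and sum to at most 1 along every trajectory from any state. The finite action sets and $P$ are unknown. For a Markov policy $\pi$, possibly randomized, let $V^\pi$ be its value and $d^\pi(s)$ its probability of visiting $s$. Write $V^*$ for the optimal value and

$$
B_\pi f(s)=\mathbb E[r+f(s')\mid s,\ a\sim\pi(\cdot\mid s)].
$$

Demonstrators $\pi_1,\dots,\pi_M$ are drawn independently from an unknown population $\mu$ of policies. Each generates $n$ independent episodes. The learner sees the states, the rewards, and which episodes share a demonstrator.

A policy $\pi^\circ$ is **$(p,C)$-covered**, where $C\ge1$, if every state with $\lambda(s):=d^{\pi^\circ}(s)/C>0$ satisfies

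$$
\mu\{\pi:\ \pi(\cdot\mid s)=\pi^\circ(\cdot\mid s),\ d^\pi(s)\ge\lambda(s)\}\ge p. \tag{2}
$$

Different states may be covered by different demonstrators. Throughout Section 2, $\pi^\circ$ is any covered policy, $\ell=\ln(e/p)$, and $D,L$ are as in (1).

### 2.2 Action-Free Operator

For an observer, the best possible operator becomes

$$
\mathcal Bf(s)=\operatorname*{ess\,sup}_{\pi\sim\mu:\ d^\pi(s)>0}B_\pi f(s), \tag{3}
$$

with value 0 if almost no demonstrator visits $s$. Chance is averaged out before the maximum is taken. We first show that it suffices to approximate (3) from below.

**Lemma 2.1.** *Suppose $0\le\hat V\le\mathcal B\hat V$.*

*(i) Every policy $\hat\pi$ that is greedy with respect to $\hat V$ satisfies $\hat V\le V^{\hat\pi}\le V^*$.*

*(ii) Let $\sigma^2(s)$ be the variance of $r+\hat V(s')$ under $\pi^\circ$ at $s$, and let $\alpha,\beta\ge0$. Suppose that whenever $\lambda(s)>0$,*

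$$
B_{\pi^\circ}\hat V(s)-\hat V(s)\le\epsilon(s):=\frac{\alpha\,\sigma(s)}{\sqrt{\lambda(s)}}+\frac{\beta}{\lambda(s)}.
$$

*Then $V^{\pi^\circ}(s_1)-\hat V(s_1)\le4\alpha\sqrt D+2\beta D$.*

*Proof.* Every demonstrator mixes the available actions, so $\hat V\le\mathcal B\hat V\le B_{\hat\pi}\hat V$. Backward induction gives (i).

For (ii), put $E=\sum_s d^{\pi^\circ}(s)\epsilon(s)$. By telescoping, $V^{\pi^\circ}(s_1)-\hat V(s_1)\le E$. Along an episode of $\pi^\circ$, let $Y_h=1-\sum_{i<h}r_i-\hat V(s_h)$. By (i), $Y_h\in[0,1]$. Given the past, $Y_{h+1}$ has mean at least $Y_h-\epsilon(s_h)$ and variance $\sigma^2(s_h)$. Hence

$$
\mathbb E[Y_{h+1}^2\mid\text{past}]\ge Y_h^2-2\epsilon(s_h)+\sigma^2(s_h).
$$

Summing gives $\sum_s d^{\pi^\circ}(s)\sigma^2(s)\le1+2E$. By Cauchy–Schwarz,

$$
E\le\alpha\sqrt{D(1+2E)}+\beta D\le\alpha\sqrt D+\alpha^2D+E/2+\beta D.
$$

This proves (ii) when $\alpha\sqrt D\le1$. Otherwise (ii) is trivial. ∎

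Taking $\alpha=\beta=0$ gives:

**Theorem 2.2.** *If an optimal policy is covered, the solution of $V=\mathcal BV$ satisfies $V(s_1)=V^*(s_1)$.*

### 2.3 Pooled Operator

Fix a state $s$, a function $f$ with $r+f(s')\in[0,1]$, and a proposed value $v\in[0,1]$. Each episode gives the observable

$$
X=\mathbf 1\{s\text{ is visited}\}\,(r+f(s')-v)\in[-1,1], \tag{4}
$$

where $(r,s')$ is the transition out of $s$. Under demonstrator $\pi$, its mean is $u=d^\pi(s)(B_\pi f(s)-v)$. Thus $v<\mathcal Bf(s)$ exactly when a positive fraction of demonstrators have $u>0$. To detect this, we average a polynomial in $u$ that is bounded just below zero and grows rapidly just above it.

Let $m=\lfloor n/2\rfloor$, let $k$ be even with $2\le k\le m$, and let $0<t\le1/2$. Write the Chebyshev polynomial as $T_k(1+y)=\sum_{j=0}^k\tau_jy^j$. All roots of $T_k$ are below 1, so $\tau_j\ge0$. From $T_k(\cosh x)=\cosh kx$,

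$$
T_k(1+y)\le e^{k\sqrt{2y}}\quad(y\ge0),\qquad T_k(1+y)\ge\tfrac12e^{k\sqrt y}\quad(0\le y\le1). \tag{5}
$$

Split one demonstrator's observations into $X_1,\dots,X_m$ and $X'_1,\dots,X'_m$. Let $U_j$ be the average of $\prod_{i\in I}X_i$ over all $j$-element sets $I\subseteq[m]$. Define

$$
\Gamma=\mathbf 1\Big\{t\Big|\sum_iX'_i\Big|+4t^2\sum_i(X'_i)^2\le k\Big\},\qquad
\Phi=\Gamma\cdot\Big(1+\sum_{j=0}^k\tau_j\Big(\frac{mt}{2k}\Big)^jU_j\Big).
$$

The gate $\Gamma$ suppresses demonstrators for whom the polynomial estimate would be unstable.

**Lemma 2.3.** *Fix a demonstrator. Let $u=\mathbb EX$, $w=\mathbb EX^2$, $a=mt|u|/k$ and $b=mt^2w/k$. Then:*

*(i) $\mathbb E\Phi\ge0$, and $\mathbb E\Phi\le2$ if $u\le0$.*

*(ii) $\mathbb E\Phi^2\le4e^{4k}$.*

*(iii) If $u>0$, $a\le1/8$ and $b\le1/25$, then $\mathbb E\Phi\ge\frac14\exp\sqrt{kmtu/2}$.*

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ and $e^{-3y^2}\le1-2y^2$. Therefore $e^{y-4y^2}\le1+y-y^2$. Take $y_i=\pm tX'_i$, with the sign chosen so that $\mathbb Ey_i=-t|u|$. The event $\Gamma=1$ implies $\sum_i(y_i-4y_i^2)\ge-k$, so Markov's inequality gives

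$$
\Pr(\Gamma=1)\le e^{k(1-a-b)}. \tag{6}
$$

The two halves are independent and $\mathbb EU_j=u^j$, so

$$
\mathbb E\Phi=\Pr(\Gamma=1)\Big(1+T_k\Big(1+\frac{mtu}{2k}\Big)\Big). \tag{7}
$$

(i) Since $k$ is even, (7) is nonnegative. Let $u\le0$. If $a\le4$, the argument of $T_k$ lies in $[-1,1]$, so (7) is at most 2. If $a>4$, then $T_k(1-a/2)\le T_k(1+a/2)$, and (5) and (6) bound (7) by $2e^{k(1-a+\sqrt a)}\le2$.

(ii) Two independent uniform $j$-subsets of $[m]$ share exactly $i$ elements with probability at most $\binom ji(j/m)^i$. Hence

$$
\mathbb EU_j^2\le\sum_i\binom ji(jw/m)^iu^{2(j-i)}\le(u^2+kw/m)^j.
$$

By Minkowski's inequality, the second factor of $\Phi$ has $L^2$ norm at most $1+T_k(1+\frac12\sqrt{a^2+b})$. By (5), this is at most $2e^{k(\sqrt a+b^{1/4})}$. Together with (6),

$$
\mathbb E\Phi^2\le4\exp\big(k[1+(2\sqrt a-a)+(2b^{1/4}-b)]\big)\le4e^{4k}.
$$

(iii) The statistic inside $\Gamma$ has mean at most $ka+\sqrt{kb}+4kb\le k/2$. Thus $\Pr(\Gamma=1)\ge1/2$. Apply (5) to (7) with $y=a/2$. ∎

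Let $\Psi(s,v,t)$ be the mean of $\Phi$ for a random demonstrator, and let $\mathcal T$ be the set of powers of two in $[n^{-2},1/2]$. The ***pooled operator*** performs the monotone update

$$
\hat V(s)\leftarrow\max\{\hat V(s),v\}\quad\text{whenever an estimate of }\Psi(s,v,t)\text{ is at least }3. \tag{8}
$$

The next lemma shows that this update is safe and comes close to the covered backup.

**Lemma 2.4.** *(i) If $v\ge\mathcal Bf(s)$, then $\Psi(s,v,t)\le2$ for all $t\in\mathcal T$.*

*(ii) Suppose $k\ge m/2$ or $k\ge8\ln(64(1+\log_2n)^2/p)$. Let $\lambda=\lambda(s)>0$, and let $\theta,\sigma^2$ be the mean and variance of $r+f(s')$ under $\pi^\circ$ at $s$. There is an absolute constant $c_1\ge1$ such that*

$$
\theta-v\ge c_1\ell^2\Big(\frac{\sigma}{\sqrt{k^3m\lambda}}+\frac1{km\lambda}\Big)
$$

*implies $\Psi(s,v,t)\ge4$ for some $t\in\mathcal T$.*

*Proof.* In (i), almost every demonstrator has $u\le0$, so Lemma 2.3(i) applies.

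For (ii), put $\Delta=\theta-v\le1$. The hypothesis forces $\lambda\ge n^{-2}$. Partition the demonstrators in (2) according to $d^\pi(s)\in[2^j\lambda,2^{j+1}\lambda)$, where $0\le j\le2\log_2n$. Since $\sum_j\frac1{(j+1)(j+2)}\le1$, some class has mass at least $p_j=\frac{p}{(j+1)(j+2)}$.

For this class, put $\lambda'=2^j\lambda\le1$ and $\kappa=\ln(16/p_j)$. We have $\kappa^2=O(2^{j/2}\ell^2)$, so a large enough $c_1$ ensures

$$
\Delta\ge128\kappa^2\Big(\frac{\sigma}{\sqrt{k^3m\lambda'}}+\frac1{km\lambda'}\Big). \tag{9}
$$

Moreover, $k\ge8\kappa$. This is immediate under the second assumption on $k$. Under the first, (9) gives $1\ge128\kappa^2/(km)\ge64\kappa^2/k^2$.

Let $t_0=2\kappa^2/(km\lambda'\Delta)$, which lies in $[n^{-2},1/64]$. Choose $t\in\mathcal T\cap[t_0,2t_0)$. Every demonstrator in the class has $\lambda'\Delta\le u\le2\lambda'\Delta$ and $w\le2\lambda'(\sigma^2+\Delta^2)$. By (9),

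$$
a\le\frac{8\kappa^2}{k^2}\le\frac18,\qquad
b\le\frac{32\kappa^4}{k^3m\lambda'}\Big(\frac{\sigma^2}{\Delta^2}+1\Big)\le\frac{32}{128^2}+\frac{32}{64\cdot128}<\frac1{25}.
$$

Also $kmtu\ge2\kappa^2$. Lemma 2.3(iii) gives $\mathbb E\Phi\ge e^\kappa/4=4/p_j$ on this class. All other demonstrators have $\mathbb E\Phi\ge0$, so $\Psi\ge4$. ∎

### 2.4 Best Possible Value Learning

Given $\delta\in(0,1)$, let $\iota=\ln(4HSn/\delta)$ and $J=\lceil24\iota\rceil$. Let $k$ be the largest even integer not exceeding $\min\{m,\frac18\ln M\}$. If $n<4$, we simply output zero.

**Algorithm 1.**

1. Set $\hat V=0$. Split the demonstrators into $H$ groups, each consisting of $J$ blocks of size $\lfloor M/(HJ)\rfloor$.
2. For $h=H,\dots,1$, each state $s$ in layer $h$, each $v\in\{0,n^{-2},2n^{-2},\dots,1\}$ and each $t\in\mathcal T$:
   - Compute $\Phi$ for every demonstrator in group $h$, using $\min\{1,r+\hat V(s')\}$ in (4).
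   - Estimate $\Psi(s,v,t)$ by a median of the $J$ block averages.
   - Apply (8).

The algorithm does not need $p$, $C$ or the action sets. It runs in polynomial time, since $\binom mjU_j$ is the coefficient of $z^j$ in $\prod_i(1+zX_i)$.

**Theorem 2.5.** *There are absolute constants $c_0,c$ such that the following holds. If $\pi^\circ$ is $(p,C)$-covered and $M\ge(H\iota/p)^{c_0}$, then with probability at least $1-\delta$, every policy $\hat\pi$ greedy with respect to $\hat V$ satisfies*

$$
V^*(s_1)\ge V^{\hat\pi}(s_1)\ge\hat V(s_1)\ge V^{\pi^\circ}(s_1)-c\,\ell^2\Big(\sqrt{\frac D{nL^3}}+\frac D{nL}\Big).
$$

*Proof.* The case $n<4$ is trivial for large $c$. Otherwise $\iota>2$, and a large $c_0$ ensures three facts: $k=\Theta(L)$, the assumption on $k$ in Lemma 2.4 holds, and every block has size at least $16\sqrt M\ge16e^{4k}$.

Condition on the groups used for later layers. This fixes $\hat V$ on layer $h+1$ and leaves the demonstrators in group $h$ independent. By Lemma 2.3(ii), a block average differs from its mean by at least 1 with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. There are at most $4HSn^3$ tests, so with probability at least $1-\delta$ every estimate has error below 1.

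On this event, argue backward over the layers. If $\hat V\le V^*$ on layer $h+1$, the truncation at 1 is inactive. Lemma 2.4(i) then gives $\hat V\le\mathcal B\hat V\le V^*$ on layer $h$. By Lemma 2.4(ii), the hypothesis of Lemma 2.1(ii) holds with

$$
\alpha=\frac{c_1\ell^2}{\sqrt{k^3m}},\qquad\beta=\frac{2c_1\ell^2}{km}.
$$

The factor 2 absorbs the grid spacing $n^{-2}$. If no $v\ge0$ meets the condition of Lemma 2.4(ii), the hypothesis holds because $\hat V\ge0$. Lemma 2.1 completes the proof. ∎

## 3 Related Work

Jiang and Lu (2023) introduced the maximum over hidden-policy kernels and its monotone implementation. They prove convergence with exact expectations, and their tabular algorithm estimates each expectation from a separate buffer. For action-free data, Chang et al. (2022) show that latent actions give correct values if they refine the true actions. Schur (2026) uses demonstrator diversity to identify latent actions and dynamics under rank and diversity conditions. Our guarantee is finite-sample and needs no identification of actions. Song et al. (2024) use observation-only data together with online interaction, which we do not require.

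Condition (2) adapts single-policy concentrability (Rashidinejad et al., 2021). With $n$ action-labeled episodes from one behavior policy, the minimax policy error is $\sqrt{D/n}$ up to logarithms, after rescaling rewards to our normalization (Li et al., 2024). The total-variance argument in Lemma 2.1 is standard (Azar et al., 2013).

The closest statistical results concern $M$ coins tossed $n$ times each. The distribution of their biases can be learned to Wasserstein error of order $(nL)^{-1/2}$, in the regimes studied by Tian et al. (2017) and Vinayak et al. (2019). This locates a top atom of mass $p$ to within $p^{-1}(nL)^{-1/2}$. For the same one-step problem, Theorem 2.5 gives $\ell^2(nL^3)^{-1/2}$.

Several tools are borrowed. Unbiased polynomial estimation and moment matching follow Lepski et al. (1999) and Wu and Yang (2019). The quadratic gain of Chebyshev polynomials at an endpoint also underlies the Lanczos bound of Kuczyński and Woźniakowski (1992). Lemma 4.1 adapts the square-spaced dual polynomials of Špalek (2008), whose decay was exploited by Bun et al. (2018).

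## 4 Lower Bound

We construct two instances with different optimal values and nearly identical data. Throughout this section,

$$
H\ge2,\quad S\ge3,\quad C\ge2,\quad p\le e^{-15},\quad M\ge HS/p,\quad n\ge1. \tag{10}
$$

### 4.1 Matching Populations

**Lemma 4.1.** *For integers $k\ge q\ge1$, there are finitely supported distributions $\nu_0,\nu_1$ on $[0,3k^2]$ such that:*

*(i) Their moments agree up to degree $k$.*

*(ii) Their smallest support points are $q^2$ and $0$ respectively, each with mass at least $e^{-11q}$.*

*(iii) $\mathbb E_{\nu_i}e^{\xi z}\le e^{3\xi q^2}$ for $0\le\xi\le1/(2k)$.*

*Proof.* Take the nodes $0$, $q^2$, and $z_j=2q^2+j^2$ for $0\le j\le k$. The divided-difference weights $\omega(x)\propto\prod_{y\ne x}(x-y)^{-1}$ annihilate all polynomials of degree at most $k+1$. Normalize them by $\omega(0)=e^{-11q}$. Then

$$
|\omega(z_j)|=\frac{e^{-11q}\,q^2\prod_{i=0}^k(2q^2+i^2)}{(2q^2+j^2)(q^2+j^2)\prod_{0\le i\le k,\ i\ne j}|j^2-i^2|}.
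$$

By the product formula for $\sinh$, the product in the numerator is at most $2q^2(k!)^2e^{5q}$. The product in the denominator equals $(k!)^2$ for $j=0$ and $(k-j)!(k+j)!/2$ otherwise. Furthermore,

$$
\frac{(k!)^2}{(k-j)!(k+j)!}=\prod_{i=1}^j\Big(1-\frac j{k+i}\Big)\le e^{-j^2/(2k)}.
$$

Using $q^4\le e^{2q}$, we obtain

$$
\sum_j(1+j^2)e^{j^2/(2k)}|\omega(z_j)|\le4e^{-4q}\sum_{j\ge0}\frac1{1+j^2}\le\frac14. \tag{11}
$$

Away from $q^2$, let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\omega$. Place the remaining mass of each, which is at least $1/2$, at $q^2$. Since $\omega$ has total mass zero, $\nu_1-\nu_0=\omega$. This proves (i) and (ii). Finally, $e^{\xi j^2}\le1+\xi j^2e^{j^2/(2k)}$, so (11) gives $\mathbb E_{\nu_i}e^{\xi z}\le e^{2\xi q^2}(1+\xi/4)\le e^{3\xi q^2}$. ∎

We use the lemma with

$$
k=\min\{n,\lceil3\ln M\rceil\},\qquad q=\min\{k,\lfloor\ln(1/p)/15\rfloor\}.
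$$

Then $k\le4L$. Since $M\ge1/p$, either $q=\Theta(\ln(1/p))$ or $q=k=n$.

Both constructions below use the same layout. Layers $1,\dots,H-1$ each contain a *hub*, the first being $s_1$. Layers $2,\dots,H$ each contain a *sink* and $S-2$ *trials*. There are $G=(H-1)(S-2)\ge HS/6$ trials in total.

An action at a hub is a distribution over the next layer. An action $\theta\in[0,1]$ at a trial gives a Bernoulli$(\theta)$ reward. There are no other rewards. Trials and sinks lead to the next sink, or to termination in the last layer, and sinks have one action. Any distribution over the $G$ trials and the outcome "none" is realized by a deterministic choice of hub actions, where "none" means entering the sink immediately. The available actions are the finitely many that the demonstrators use.

In each instance, all trials have the same best action. Thus the policy $\pi^\circ$ that visits a uniform trial and takes this action is optimal. Half of the population consists of *guides*, who follow $\pi^\circ$ at hubs and take $\theta=0$ at trials. The guides ensure (2) at hubs and sinks, and their data have the same law in both instances. It remains to specify the other half. Put $\rho=2/(GC)$, so that $G\rho\le1$, $\rho=\Theta(1/D)$, and $\lambda(s)=\rho/2$ at each trial.

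### 4.2 Few Episodes

Here the best behavior is hidden among demonstrators who visit a trial more often and fail there more often.

**Lemma 4.2.** *There are two instances, each with a $(p,C)$-covered optimal policy, whose data laws are within total variation $1/4$ and whose optimal values differ by $\Omega(\min\{1,D\ln^2(1/p)/(nL)\})$.*

*Proof.* Let $\gamma=\frac1{100}\min\{\frac1{nk},\frac\rho{q^2}\}$. A demonstrator is indexed by $z=(z_g)_{g\le G}$. Put $W=1+\gamma\sum_gz_g$. In one episode, the outcomes "success at $g$", "failure at $g$" and "none" have probabilities

$$
\rho/W,\qquad\gamma z_g/W,\qquad(1-G\rho)/W.
$$

In instance $i$, draw $z$ with probability proportional to $W^n\prod_g\nu_i(z_g)$. The factor $W^n$ will cancel the normalization of $n$ episodes.

*Values.* The action at $g$ is $\theta=\rho/(\rho+\gamma z_g)$. The optimal values are therefore $\rho/(\rho+\gamma q^2)$ and $1$. Their difference is at least

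$$
\frac{\gamma q^2}{2\rho}=\frac1{200}\min\Big\{\frac{q^2}{nk\rho},1\Big\}.
$$

This is of at least the claimed order if $q=\Theta(\ln(1/p))$, and it equals $1/200$ if $q=k=n$.

*Coverage.* Fix $g$, and let $W'=W-\gamma z_g\ge1$. In this paragraph, expectations are under the product measure $\nu_i^{\otimes G}$. Lemma 4.1(iii) gives $\mathbb E(W')^{2n}\le e^{6n\gamma Gq^2}\le e^{0.06n}$. Hence

$$
\mathbb E\big[(W')^n\mathbf 1\{W'>3/2\}\big]\le(2e^{0.06}/3)^n\le\tfrac34\,\mathbb E(W')^n.
$$

Also $W^n\le(W')^ne^{n\gamma z_g}$. Independence, Lemma 4.1(iii) and $q\le k$ give $\mathbb EW^n\le e^q\,\mathbb E(W')^n$.

Consider the event that $z_g$ is the smallest support point and $W'\le3/2$. Since $W\ge W'$, its probability under the reweighted law is at least $e^{-11q}\cdot\frac14\cdot e^{-q}$. On this event $W\le2$, so the demonstrator visits $g$ with probability at least $\rho/2$ and acts optimally there. Such demonstrators have population mass at least $e^{-12q}/8\ge e^{-15q}\ge p$.

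*Data.* A given sequence of $n$ outcomes, with $n_+$ successes, $n_0$ outcomes "none" and $f_g$ failures at each $g$, has probability

$$
\frac{\rho^{n_+}(1-G\rho)^{n_0}\prod_g\mathbb E_{\nu_i}(\gamma z)^{f_g}}{\mathbb E_{\nu_i^{\otimes G}}W^n}.
$$

If every $f_g\le k$, the numerator does not depend on $i$. The two laws therefore coincide conditionally on this event. Their total variation distance is at most the larger of the two probabilities of its complement.

If $k=n$, the complement is empty. Otherwise $k\ge3\ln M$, and

$$
\Pr(f_g>k)\le\binom nk(3\gamma k^2)^k\le(3e/100)^k\le e^{-k}.
$$

Over all trials and demonstrators, the distance is at most $MGe^{-k}\le1/M\le1/4$. ∎

### 4.3 Many Episodes

The first term of (1) exceeds the second only when $n>DL$, so only this case remains.

**Lemma 4.3.** *If $n>DL$, the conclusion of Lemma 4.2 holds with value difference $\Omega\big(\ln^2(1/p)\sqrt{D/(nL^3)}\big)$.*

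*Proof.* Since $D\ge12$, we have $L=\ln M$, $k=\lceil3\ln M\rceil$, $q=\Theta(\ln(1/p))$ and $n\rho\ge k/2$. Let $\gamma=\frac1{100}(n\rho k^3)^{-1/2}$.

Each non-guide visits each trial with probability $\rho$. At trial $g$ it takes $\theta=1/2-\gamma z_g$, where the $z_g\sim\nu_i$ are independent. These actions are valid because $3\gamma k^2<1/2$. Coverage holds because $e^{-11q}/2\ge p$. The optimal values differ by $\gamma q^2$, which has the claimed order.

A demonstrator's sequence of visited trials has the same law in both instances. Given this sequence, the rewards at different trials are independent. At a trial visited $N$ times, encode the rewards as signs $x\in\{\pm1\}^N$. Their density with respect to the uniform distribution is $\mathbb E_{\nu_i}\prod_{l\le N}(1-2\gamma zx_l)$. Its Fourier coefficients of degree $j$ equal $\mathbb E_{\nu_i}(-2\gamma z)^j$, and these agree across instances for $j\le k$. By Parseval's identity, the squared total variation distance is at most $\sum_{j>k}\binom Nj(6\gamma k^2)^{2j}$.

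Now $N$ is Binomial$(n,\rho)$, so $\mathbb E\binom Nj\le(en\rho/j)^j$. The expected squared distance is thus at most

$$
\sum_{j>k}(36e/10^4)^j\le e^{-2k}.
$$

Jensen's inequality and a sum over trials and demonstrators bound the total distance by $MGe^{-k}\le1/4$. ∎

If two data laws are within total variation $1/4$, any estimator errs by at least half the value difference, with probability at least $3/8$, under one of them. Lemmas 4.2 and 4.3 and Theorem 2.5 therefore give:

**Theorem 4.4.** *Assume (10), and consider the instances with a $(p,C)$-covered optimal policy. Every estimator of $V^*(s_1)$ has error of at least the order (1), with probability at least $3/8$, on one of these instances. If also $M\ge(HS\ln(en)/p)^{c_2}$ for a suitable absolute constant $c_2$, then (1) is the minimax error at confidence $2/3$, and Algorithm 1 attains it.*

## 5 Conclusion

A maximum over hidden-policy kernels separates skill from luck, and it can be estimated without estimating any individual kernel. This gives the minimax rate for action-free value learning in stochastic tabular environments. The benefit of additional demonstrators is logarithmic, and the lower bound shows that this is unavoidable for unrestricted action sets. The Appendix gives a polynomial rate in $M$ for deterministic demonstrators with few actions. Our results assume observed states, rewards and demonstrator grouping, and they do not cover function approximation.

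## Appendix: Few Actions

A mixture of $A$ coins is identified by $2A-1$ tosses of each sampled coin (Teicher, 1963). The same number of episodes suffices here, whatever $H$ and $S$ are.

**Proposition A.1.** *Suppose the demonstrators are deterministic, each state has at most $A$ actions, $n=2A-1$ and $M\ge H$. Let $\eta=\sqrt{\ln(4AHS/\delta)/(2\lfloor M/H\rfloor)}$. Then there is an estimator that satisfies the conclusion of Theorem 2.5 with error term $4D(2\eta/p)^{1/n}$.*

*Proof.* Work backward, using a fresh group of $\lfloor M/H\rfloor$ demonstrators for each layer. At state $s$, let $Z_i=\min\{1,r+\hat V(s')\}$ in episode $i$, and let $\theta_\pi$ be its mean under $\pi$ given a visit. For $0\le j\le n$, the statistic

$$
\mathbf 1\{\text{all }n\text{ episodes visit }s\}\prod_{i\le j}Z_i
$$

lies in $[0,1]$ and has mean $\mathbb E_\mu[d^\pi(s)^n\theta_\pi^j]$. By Hoeffding's inequality, with probability at least $1-\delta$ all these means are estimated within $\eta$.

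Consider the polynomials $\psi(x)=(x-v)\prod_{i=1}^a(x-y_i)^2$ with $0\le a<A$ and $v,y_i\in[0,1]$. Their absolute coefficients sum to at most $2^n$. Hence $\mathbb E_\mu[d^\pi(s)^n\psi(\theta_\pi)]$ is estimated within $2^n\eta$. Accept $v$ if some such estimate exceeds $2^n\eta$. Let $\hat V(s)$ be the supremum of the accepted values and zero.

Since $\psi\le0$ below $v$, acceptance implies that a positive fraction of the visitors have $\theta_\pi>v$. By backward induction, $\hat V\le\mathcal B\hat V\le V^*$ and the truncation is inactive.

Conversely, suppose $\lambda(s)>0$ and $\Delta=B_{\pi^\circ}\hat V(s)-v>0$. Choose the $y_i$ to be those expected backups of single actions that are at most $v$. There are fewer than $A$ of them. Then $\psi(\theta_\pi)\ge0$ for every deterministic demonstrator, and $\psi(\theta_\pi)\ge\Delta^n$ for those in (2). So $v$ is accepted whenever $p(\lambda(s)\Delta)^n>2^{n+1}\eta$. Apply Lemma 2.1 with $\alpha=0$ and $\beta=2(2\eta/p)^{1/n}$. ∎
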